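# On the learning power of gradient descent for noisy quantum neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Hsieh, Liu, You and Tao analyze a training rule for quantum neural networks (QNNs) that combines the square loss, weight decay, a constant learning rate, and parameter shift gradients estimated from $K$ measurements under depolarization noise. They also observe that a noisy QNN can answer a quantum statistical query (QSQ), but that argument involves no training. We ask what the training rule itself can learn. First, under global depolarization noise, it efficiently learns exactly the classes that are efficiently QSQ learnable. This holds for any fixed learning rate, weight decay and noise level in the admissible range, from any bounded initialization, and even with $K=1$. No individual parameter can retain information in this regime, so our networks store what they learn in the size of their collective fluctuations. Second, the conclusion is reversed when the trainable gates are depolarized independently. For any number of measurements and iterations, the number of parameters must then be almost linear in the *classical* statistical query dimension. Parities, juntas and DNF formulas are therefore learned in polynomial time under global noise and require superpolynomial resources under local noise.

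## 1 Introduction

The power of gradient descent on deep neural networks is well understood when the architecture may be chosen freely. Depending on the precision of the gradients, it equals that of statistical query (SQ) learning or that of learning from examples [2, 3]. The proofs write intermediate results into weights that are then left untouched.

A quantum neural network (QNN) is trained under harsher conditions. Its gradients are estimated from finitely many measurements, so a parameter moves at random even when its true gradient vanishes. Gate noise biases the estimates, and regularization erases old updates.

Du et al. [1] put all three effects into one model and bound its optimization error. They also argue that noisy QNNs inherit the advantages of quantum statistical query (QSQ) learning [4] for parities, juntas and DNF formulas. These two results are not connected. The optimization bounds are vacuous for large networks with few measurements or constant noise. The QSQ simulation sets the trainable circuit to the identity, and leaves the choice of queries and of the hypothesis to an outside algorithm. This raises the question: *which concept classes does the noisy training rule itself learn?*

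**Problem setup.** A learning problem $\mathcal C$ is a set of targets $(c,\mathcal D)$, where $c:\{0,1\}^N\to\{0,1\}$ and $\mathcal D$ is a distribution on $\{0,1\}^N$. We use the basis encoding of [1], in which the single batch is the quantum example
$$|\psi_c\rangle=\sum_x\sqrt{\mathcal D(x)}\,|x,c(x)\rangle .$$
We take the batch label $Y\in\{0,1/B_s,\dots,1\}$ to be the average of $B_s$ sampled labels.

A QNN acts on one input state and on ancillas. It consists of fixed gates and $d$ single-qubit Pauli rotations with separate angles $\theta_1,\dots,\theta_d$, and it ends by measuring one qubit. Let $\hat Y(\theta)$ be the probability of outcome $1$ on $|\psi_c\rangle$, and let $\tilde Y(\theta)$ be the same probability under noise. We compare two noise models.

- *Global noise* is the model of [1]. The whole register is depolarized with total probability $\tilde p$ over the circuit, so $\tilde Y=(1-\tilde p)\hat Y+\tilde p/2$.
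- *Local noise* depolarizes the qubit of each trainable gate independently with probability $p$, directly after that gate.

At iteration $t$, the network is run $K$ times at $\theta^{(t)}$ and $K$ times at each point $\theta^{(t)}\pm\frac\pi2e_j$, always on a fresh example. Denote the sample means by $\bar Y^{(t)}$ and $\bar Y^{(t,\pm_j)}$. With learning rate $\eta$ and weight decay $\lambda$, the update of [1] is
$$\theta_j^{(t+1)}=\beta\theta_j^{(t)}-\frac\eta2\,r_t\,\Delta_j^{(t)},\tag{1}$$
where
$$\beta=1-\eta\lambda,\qquad r_t=\bar Y^{(t)}-Y,\qquad \Delta_j^{(t)}=\bar Y^{(t,+_j)}-\bar Y^{(t,-_j)} .$$
We call $(\eta,\lambda)$ *admissible* if $0<\eta\le1$ and $0<\eta\lambda<1$. The choice $\eta=1/(3/2+\lambda)$ of [1] is admissible for every $\lambda>0$.

To label a point $x$, we run the same network on $|x,0\rangle$. Let $\hat y_\theta(x)$ and $\tilde y_\theta(x)$ be the probabilities of outcome $1$ without and with noise, and define
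$$\mathrm{err}(\theta)=\mathbb E_{x\sim\mathcal D}|\hat y_\theta(x)-c(x)|,\qquad \widetilde{\mathrm{err}}(\theta)=\mathbb E_{x\sim\mathcal D}|\tilde y_\theta(x)-c(x)|.$$
These are the error probabilities of a single run. Under global noise, $\widetilde{\mathrm{err}}=\tilde p/2+(1-\tilde p)\,\mathrm{err}$, so $\mathrm{err}$ measures the excess over an unavoidable floor.

**Contributions.** Our first result is that rule (1) can carry out any QSQ algorithm, without any tuning of its hyperparameters.

**Theorem 1.** *Fix admissible $(\eta,\lambda)$ and $\tilde p\in(0,1)$. Suppose a QSQ learner $\varepsilon$-learns $\mathcal C$ in time $s$, using $Q$ queries of tolerance $\tau$ in $R$ rounds. Let $K,B_s\ge1$ and $P=2QKB_s/(\tau\varepsilon)$. In time $\mathrm{poly}(N,s,P)$, and without any data, one can sample a QNN with a single trainable layer whose training under global noise gives*
$$\mathbb E\,\mathrm{err}(\theta^{(T)})\le2\varepsilon$$
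*for every target in $\mathcal C$, every $\theta^{(0)}\in[-3\pi,3\pi]^d$ and every $T\ge CR\log P$. The constant $C$ and the polynomial depend only on $\eta,\lambda,\tilde p$.*

The expectation is over the sampled fixed gates and the training. The noise level may be far above the tolerance $\tau$, and no stopping rule is needed.

Combined with the QSQ algorithms of [4], Theorem 1 shows that single-measurement training learns parities, $O(\log N)$-juntas and polynomial-size DNF formulas in polynomial time under the uniform distribution. Parities need only one round of queries, so $O(\log N)$ iterations suffice for constant $\varepsilon$.

Together with a simple converse, this gives a characterization.

**Theorem 2.** *Fix rational admissible $(\eta,\lambda)$, rational $\tilde p\in(0,1)$, and polynomially bounded $K,B_s$. A problem is efficiently learnable by a QNN trained with rule (1) under global noise if and only if it is efficiently QSQ learnable. The "only if" direction also holds for $\tilde p=0$.*

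Thus neither removing global noise nor increasing $K$ from one to a polynomial enlarges the class of efficiently learnable problems. Our last result shows that local noise behaves very differently.

**Theorem 3.** *Let $c_1,\dots,c_S$, with $S\ge2$, satisfy $|\mathbb E_{\mathcal D}(2c_a-1)(2c_b-1)|\le1/S$ for $a\ne b$. Draw the target uniformly from these concepts. Take any QNN with $d$ parameters and any initial point, both possibly random but independent of the target. Train it by rule (1) under local noise $p\in(0,1]$, with admissible $(\eta,\lambda)$ and arbitrary $K,B_s,T$. If $\mathbb E\,\widetilde{\mathrm{err}}(\theta^{(T)})\le(1-\zeta)/2$ with $\zeta>0$, then*
$$d\ \ge\ \frac{p^2\zeta^6}{2048}\;S\,\exp\Big(-\frac{26\sqrt{\ln S}}{\lambda p^{3/2}}\Big).$$

Fix $p$ and $\lambda$, and let $\zeta\ge1/\mathrm{poly}(N)$. Parities then require $d\ge2^{N-O(\sqrt N)}$. Parities of $\lfloor\log_2N\rfloor$ variables are juntas and have DNF formulas with at most $N$ terms, so those two classes require $d\ge N^{(1-o(1))\log_2N}$. Each iteration consumes more than $2d$ examples, so the same bounds apply to the sample complexity.

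Du et al. ask whether some class needs polynomially many samples for a noiseless QNN and exponentially many for a noisy one. For their training rule with fixed hyperparameters, parities give such a separation under local noise (see Remark 1). Under global noise, Theorem 2 rules it out for every efficiently learnable class.

### 1.1 Related work

The relevant literature falls into two groups: comparisons of gradient descent with query models, and analyses of noisy training.

In the first group, the closest results are the classical universality theorems of Abbe and Sandon [2] and Abbe et al. [3]. We borrow from them the idea of compiling a learner into an architecture. They use a prescribed initialization and no weight decay. Their gradient errors are either polynomially small or come from a rounding that keeps a zero gradient at zero. None of these conditions holds for rule (1).

For quantum models, Anschuetz and Kiani [5] and Nietner [6] simulate variational training by statistical queries in order to prove lower bounds. The "only if" direction of Theorem 2 is an argument of that kind, and we claim no novelty for it. Answering statistical queries on noisy data is studied in [1, 4, 7]. To our knowledge, the emulation of an adaptive QSQ learner by noisy training is new.

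In the second group, Sweke et al. [8] prove convergence of few-measurement gradient descent under assumptions on the landscape. Girardi and De Palma [9] treat wide networks with enough measurements to make the gradient variance small. Noise-induced barren plateaus [10] arise from noise that accumulates with depth, whereas Theorem 3 applies even to one noisy layer in an otherwise perfect circuit.

Cross, Smith and Smolin [11] learn parities under local noise with a fixed circuit and classical postprocessing. Theorem 3 is therefore a limitation of the trained network, and not of noisy hardware in general. Weight decay has been used to discount old gradients in generalization bounds for Langevin dynamics [12]. There the noise is Gaussian with a prescribed variance, while here it is discrete and its variance depends on the target.

We also use four known tools: phase accumulation in GHZ states [13], the classical simulation of noisy rotations from metrology [14], randomized rounding of statistical queries [15], and the argument behind the level-1 inequality [16].

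## 2 Preliminary

We write $\mathrm i$ for the imaginary unit and $\|\cdot\|$ for the Euclidean norm. For a parameter vector $\theta$, put
$$q=\tilde Y(\theta),\qquad q_j^\pm=\tilde Y(\theta\pm\tfrac\pi2e_j).$$
Let $\mathcal G_t$ be the $\sigma$-field generated by the target, the network, everything before iteration $t$, and $r_t$. Given $\mathcal G_t$, the variables $K\bar Y^{(t,\pm_j)}$ are independent with laws $\mathrm{Bin}(K,q_j^\pm)$.

We use Hoeffding's inequality in the following form. A sum of $n$ independent variables in $[-1,1]$ deviates from its mean by at least $x$ with probability at most $2e^{-x^2/(2n)}$.

**Definition 1 (QSQ learner).** A query is a circuit over a fixed universal gate set that takes one copy of $|\psi_c\rangle$ and accepts or rejects. The oracle returns any number within $\tau$ of the acceptance probability.

A learner is a classical randomized algorithm that makes $Q$ queries in $R$ rounds of predetermined sizes. Each query depends only on the learner's coins and on answers from earlier rounds. The learner outputs a circuit $h$, whose acceptance probability on $x$ is denoted by $h(x)$. It *$\varepsilon$-learns* $\mathcal C$ if $\mathbb E\,\mathbb E_{x\sim\mathcal D}|h(x)-c(x)|\le\varepsilon$ for every target and every valid oracle.

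This is the model of [4] with efficiently implementable queries, since an observable $\mathbb M$ of norm at most one corresponds to the two-outcome measurement $(\mathbb I\pm\mathbb M)/2$. We assume that $\varepsilon\le1$ and that $\tau\le1$ is a power of two.

**Definition 2 (Efficient learning).** A problem is *efficiently QSQ learnable* if it has $\varepsilon$-learners whose running time and inverse tolerance are $\mathrm{poly}(N,1/\varepsilon)$. It is *efficiently learnable by a QNN* if, in time $\mathrm{poly}(N,1/\varepsilon)$, one can sample a network and a rational initial point and compute $T\le\mathrm{poly}(N,1/\varepsilon)$ such that $\mathbb E\,\mathrm{err}(\theta^{(T)})\le\varepsilon$ for every target.

The largest $S$ for which a class contains concepts as in Theorem 3 is its *SQ dimension*, the standard measure of hardness for classical statistical queries [17].

## 3 The learnability of QNN under global noise

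When $K=1$, rule (1) gives each parameter random kicks of constant size and forgets them at a constant rate. A learner must nevertheless keep the answers to all its queries. We store each answer in the amplitude of a fluctuation that the gradient continually drives.

Let $\mathcal A$ be the learner of Theorem 1. Let $J$ be the least power of two exceeding $P^{C_0}$, for a large constant $C_0$, and let $m=J^8$. The parameters form *banks* $\ell=0,\dots,Q$. Each bank has $J$ *cells*, and each cell has $m$ parameters, each acting on its own ancilla. Bank $\ell\ge1$ serves the $\ell$-th query, and bank $0$ is a reference. For a cell $k$, define
$$\Theta_k=\sum_{j\in k}\theta_j,\qquad a_k=\frac1m\sum_{j\in k}\sin\theta_j .$$

The fixed gates contain a random *seed*. It consists of the coins of $\mathcal A$ and of independent offsets $o_1,\dots,o_Q$, each uniform on $\{0,1/J,\dots,1-1/J\}$. One run of the network has five steps.

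1. **Select.** Select at most one cell, each with probability $J^{-2}$. Prepare the selected cell in $(|0^m\rangle+|1^m\rangle)/\sqrt2$, and every qubit of the other cells in $|+\rangle$.

2. **Rotate.** Apply $e^{-\mathrm i\theta_j\sigma_z/2}$ to qubit $j$, for all $j$. This is the only trainable layer.

3. **Read.** Measure $\sigma_y$ on every qubit of each unselected cell $k$. Add $m$ fair $\pm1$ coins to the sum of the outcomes and divide by $m$. The result $\bar a_k$ has mean $a_k$.

4. **Decode.** Let $\|\bar a\|_\ell$ be the root mean square of $\bar a_k$ over bank $\ell$. For $\ell\ge1$, if banks $0$ and $\ell$ have been read completely, put
$$\bar\mu_\ell=\min\{2,\ \|\bar a\|_\ell/\|\bar a\|_0\},$$
with value $0$ if the denominator vanishes. The decoded answer to query $\ell$ is $\tau\lfloor\bar\mu_\ell/\tau+o_\ell\rfloor$.

5. **Output.**
   - If no cell was selected, run $\mathcal A$ on the decoded answers. Apply its hypothesis to the first $N$ input qubits and output the result.
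   - If a cell $k$ of bank $\ell$ was selected, compute query $\ell$ from the decoded answers of earlier rounds and apply it to the input. Query $0$ always accepts. If the query rejects, output a fair bit. If it accepts, undo the CNOT gates that prepared cell $k$ and measure $\sigma_y$ on its first qubit. This gives a sign $b$ with mean $\sin\Theta_k$. Output $(1+b)/2$.

We clock $\mathcal A$ so that it returns valid circuits on arbitrary answers. With a universal circuit and deferred measurements, the procedure is a QNN of size $\mathrm{poly}(N,s,J)$.

Let $w_\ell(\theta)$ be the probability that the query in step 5 accepts $|\psi_c\rangle$, given that a cell of bank $\ell$ is selected. Then $w_0=1$, and $w_\ell$ does not depend on the parameters of bank $\ell$. Put $\gamma=(1-\tilde p)/(2J^2)$.

**Lemma 1.** *For every $\theta$, every cell $k$ of bank $\ell$ and every $j\in k$,*
$$\big|q_j^\pm-q-\gamma\,w_\ell(\theta)(\pm\cos\Theta_k-\sin\Theta_k)\big|\le J^{-4}.$$

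All $m$ parameters of a cell therefore receive the same push, proportional to $w_\ell\cos\Theta_k$. Its direction is unpredictable, because measurement noise scrambles the phase $\Theta_k$. Its typical size is proportional to $w_\ell$, and it exceeds the average of the noise over the cell. The next lemma, our main technical step, shows that the network can read this size.

Call a reading *accurate* if $|\bar a_k-a_k|\le J^{-3}$ for every cell that is read. For large $J$, Hoeffding's inequality shows that a reading is accurate with probability at least $1-1/J$. Put $L=\lceil4\log_{1/\beta}J\rceil$.

**Lemma 2.** *There is a constant $\kappa>0$ such that the following holds for all sufficiently large $J\ge\max\{(KB_s)^{20},Q+1\}$. Fix the target, the seed, $Y$, an initial point in $[-3\pi,3\pi]^d$, and a time $t\ge2L$. With probability at least $1-J^{-\kappa}$, for every $\ell\ge1$ and $\mu\in[0,1]$ satisfying*
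$$|w_\ell(\theta^{(u)})-\mu|\le1/J\qquad\text{for all }t-L\le u<t,$$
*every accurate reading of $\theta^{(t)}$ gives $|\bar\mu_\ell-\mu|\le J^{-1/4}$.*

Theorem 1 follows by induction on the rounds. Once the earlier banks hold their answers, the next queries no longer change, and $L$ iterations later their banks hold the next answers. The offsets ensure that different runs of the network round to the same values. Each answer is continually regenerated from the data, so the argument can start at any time and from any state.

**Remark 1.** A noiseless network can imitate global noise by replacing its output with a fair bit with probability $\tilde p$. Theorem 1 therefore also gives noiseless networks with any prescribed constant error.

## 4 The learnability of QNN under local noise

The construction above needs a gradient of large Euclidean norm, which the GHZ state supplies. Local noise rules this out.

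Call a function on $\mathbb R^d$ *of degree $n$* if it is a trigonometric polynomial of degree at most $n$ in each variable. Given $\theta$, let $\vartheta$ be obtained by *resetting* each coordinate, independently with probability $p/2$, to a uniform angle. Define $\mathsf Ng(\theta)=\mathbb E\,g(\vartheta)$.

**Lemma 3.** *Under local noise, the acceptance probability of a QNN on any fixed input equals $\mathsf Ng(\theta)$ for some $g:\mathbb R^d\to[0,1]$ of degree $1$. Moreover, the numbers $\delta_j=|q_j^+-q|+|q_j^--q|$ satisfy $\|\delta\|\le2/\sqrt p$.*

The second lemma says that a small change in the law of the parameters cannot make a rare event likely. Put $\Psi(x)=\sqrt{\ln(1/x)}$.

**Lemma 4.** *Let $h:\mathbb R^d\to[0,1]$ be of degree $2$ and not identically zero. Let $V$ and $V'$ each have independent coordinates, with $|\mathbb Ee^{\mathrm inV_j}-\mathbb Ee^{\mathrm inV'_j}|\le\epsilon_j$ for $n=1,2$. Then $F_1=\mathbb E\,\mathsf Nh(V)$ and $F_0=\mathbb E\,\mathsf Nh(V')$ satisfy*
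$$|F_1-F_0|\le\frac{8\|\epsilon\|}{p},\qquad |\Psi(F_1)-\Psi(F_0)|\le\frac{6\|\epsilon\|}{p}.$$

These lemmas control the drift of rule (1), but that is not enough for Theorem 3. The measurement noise has norm of order $\sqrt{d/K}$. Its variance depends on $q$ and $r_t$, and hence on the target, and the network can adjust it at every iteration. Section 3 shows that the size of a fluctuation can carry information, so this dependence cannot be ignored.

We use the fact that, up to the deviations in Lemma 3, the noise has the same symmetric law in every coordinate. A function of degree $2$ sees only two moments of that law. Integrating over these two moments gives a potential that no adaptive choice of variances can increase by much. Appendix G gives the details.

## 5 Conclusion

Under global depolarization noise, the training rule of Du et al. learns exactly what quantum statistical queries learn, even with one measurement per expectation value. Under local noise and fixed weight decay, it needs almost as many parameters as the classical SQ dimension. The global model thus gives a qualitatively more optimistic picture of learnability than the local one.

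The networks of Theorem 1, like their classical counterparts in [2, 3], are designed for the learner they emulate, and their polynomial overhead is large. They do not work by minimizing the regularized objective. Theorem 3 concerns single-run predictions and becomes vacuous when $\lambda p^{3/2}$ falls to order $1/\sqrt{\ln S}$. Finding the sharp tradeoff between weight decay and local noise is left open.

---

# Appendix

Appendices A–D treat global noise and prove Lemmas 1 and 2 and Theorems 1 and 2. Implicit constants there depend only on $\eta,\lambda,\tilde p$. Appendices E–G treat local noise and prove Lemmas 3 and 4 and Theorem 3.

## A Proof of Lemma 1

Condition on the selection in step 1.

Suppose cell $k$ is not selected. The output then depends on $\theta_j$ only through $\bar a_k$. Given the other outcomes in the cell, $m\bar a_k$ is a mixture of two adjacent translates of the sum of $m$ fair coins, and $\theta_j$ affects only the mixture weights. The two translates are at total variation distance
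$$2^{-m}\binom m{m/2}\le m^{-1/2}=J^{-4}.$$
So all these cases together change the acceptance probability by at most $J^{-4}$.

Suppose cell $k$ is selected, which happens with probability $J^{-2}$. The sign $b$ is independent of the query outcome, so the noiseless acceptance probability is $\frac12(1+w_\ell(\theta)\sin\Theta_k)$. Shifting $\theta_j$ by $\pm\pi/2$ leaves $w_\ell$ unchanged and replaces $\sin\Theta_k$ by $\pm\cos\Theta_k$.

Global noise multiplies all differences by $1-\tilde p$, and the claim follows. ∎

## B Proof of Lemma 2

Rule (1) gives $|\theta_j^{(u+1)}|\le\beta|\theta_j^{(u)}|+(1-\beta)/(2\lambda)$. Hence $|\theta_j^{(u)}|\le\max\{3\pi,1/(2\lambda)\}$ at all times. Every noisy acceptance probability lies in $[\tilde p/2,1-\tilde p/2]$.

The characteristic function of $\mathrm{Bin}(K,q)/K$ is $\phi(\xi,q)=(1-q+qe^{\mathrm i\xi/K})^K$. Put $\omega=1-2q(1-q)(1-\cos(\xi/K))$. Direct computation gives
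$$|\phi|^2=\omega^K,\qquad \mathrm{Im}(\overline\phi\,\partial_q\phi)=K\sin(\xi/K)\,\omega^{K-1},\qquad |\partial_q\phi|\le|\xi|,\qquad |\partial_q^2\phi|\le\xi^2.\tag{2}$$
For $|\xi|\le1$ and $q\in[\tilde p/2,1-\tilde p/2]$, it follows that
$$1-\xi^2/4\le|\phi|^2\le e^{-\Omega(\xi^2/K)},\qquad |\xi|/2\le|\mathrm{Im}(\overline\phi\,\partial_q\phi)|\le|\xi|.\tag{3}$$

### B.1 Nonzero updates are frequent

Call iteration $u$ *active* if $r_u\ne0$. In that case $|r_u|\ge1/(KB_s)\ge J^{-1/20}$. Every atom of $\mathrm{Bin}(K,q)$ has mass at most $\max\{q,1-q\}$. So, given the past, each iteration is active with probability at least $\tilde p/2$.

Put $L_0=\lfloor\frac1{20}\log_{1/\beta}J\rfloor$, so that $\beta^{L_0}\ge J^{-1/20}$. Except with probability $2L(1-\tilde p/2)^{L_0}\le J^{-\Omega(1)}$,
$$\text{any $L_0$ consecutive iterations in $[t-2L,t)$ include an active one.}\tag{4}$$

### B.2 The amplitude of a cell

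For $t-L\le u<t$, put $\xi_u=-\eta\beta^{t-1-u}r_u/2$. Then $|\xi_u|\le1/2$ and $\sum_u|\xi_u|\le1/(2\lambda)$, and rule (1) reads
$$\beta^{t-u-1}\theta_j^{(u+1)}=\beta^{t-u}\theta_j^{(u)}+\xi_u\Delta_j^{(u)} .$$
For a cell $k$ of bank $\ell$ and $t-L\le u\le t$, define
$$z_k^{(u)}=\frac1m\sum_{j\in k}\exp\big(\mathrm i\beta^{t-u}\theta_j^{(u)}\big).$$
Then $a_k^{(t)}=\mathrm{Im}\,z_k^{(t)}$. Since $\beta^L\le J^{-4}$, we also have $z_k^{(t-L)}=1+O(J^{-4})$.

Given $\mathcal G_u$, the variable $e^{\mathrm i\xi_u\Delta_j^{(u)}}$ has mean $\phi(\xi_u,q_j^+)\overline{\phi(\xi_u,q_j^-)}$. By Lemma 1, $q_j^\pm-q=O(J^{-2})$. Expand around $(q,q)$ using (2) and Lemma 1. For every $j\in k$, the mean equals $A_u+E_{k,u}+O(J^{-4})$, where $A_u=|\phi|^2$ and
$$E_{k,u}=2\gamma\,w_\ell(\theta^{(u)})\Big(\mathrm i\cos\Theta_k^{(u)}\,\mathrm{Im}(\overline\phi\,\partial_q\phi)-\sin\Theta_k^{(u)}\,\mathrm{Re}(\overline\phi\,\partial_q\phi)\Big).$$
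Here $\phi$ and its derivative are evaluated at $(\xi_u,\tilde Y(\theta^{(u)}))$, which is the same point for all cells. Note that $|E_{k,u}|\le2\gamma|\xi_u|$.

Given $\mathcal G_u$, the $m$ terms of $z_k^{(u+1)}$ are independent. Apply Hoeffding's inequality to their real and imaginary parts. Except with probability $4e^{-J^2/2}$,
$$z_k^{(u+1)}=z_k^{(u)}(A_u+E_{k,u})+O(J^{-3}).$$
Take a union bound over the at most $J^2L$ pairs $(k,u)$. Since $A_u\le1$ and $\sum_u|E_{k,u}|=O(J^{-2})$, iterating and expanding the product gives
$$z_k^{(t)}=\prod_uA_u+\sum_uE_{k,u}\prod_{u'\ne u}A_{u'}+O(LJ^{-3}).$$
Taking imaginary parts,
$$a_k^{(t)}=\gamma\sum_{u=t-L}^{t-1}v_u\,w_\ell(\theta^{(u)})\cos\Theta_k^{(u)}+O(LJ^{-3}),\qquad v_u=2\,\mathrm{Im}(\overline\phi\,\partial_q\phi)\prod_{u'\ne u}A_{u'}.\tag{5}$$

The random vector $v$ is common to all cells of all banks. By (3), $\prod_uA_u=\Omega(1)$, so $|v_u|$ is within constant factors of $|\xi_u|$. In particular, $v_u=0$ at inactive iterations and $\sum_u|v_u|=O(1)$. On the event (4), one of the last $L_0$ iterations is active, and so
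$$\|v\|=\Omega(J^{-1/10}).\tag{6}$$

### B.3 The phases decorrelate

Fix a bank, deterministic times $t-2L\le u'\le u_0<t$, and an integer $0\le e<L_0$. Condition on $\mathcal G_{u_0}$, and suppose that $u_0$ is active. The phases $\Theta_k^{(u')}$ are then fixed, while the phases $\Theta_k^{(u_0+1)}$ are independent across cells.

For $n\in\{1,2\}$, the variable $n\beta^e\Theta_k^{(u_0+1)}$ equals a constant plus $\xi\sum_{j\in k}\Delta_j^{(u_0)}$, where $\xi=-n\beta^e\eta r_{u_0}/2$. We have $\frac\eta2J^{-1/10}\le|\xi|\le1$. By (3),
$$\Big|\mathbb E\big[\exp(\mathrm in\beta^e\Theta_k^{(u_0+1)})\,\big|\,\mathcal G_{u_0}\big]\Big|\le\exp(-\Omega(m\xi^2/K))\le\exp(-\Omega(J^7)).$$
Apply Hoeffding's inequality over the $J$ cells of the bank. Except with probability $4\exp(-J^{1/3}/2)$, both averages
$$\frac1J\sum_k\cos(\beta^e\Theta_k^{(u_0+1)})\cos\Theta_k^{(u')}\qquad\text{and}\qquad\frac1J\sum_k\cos(2\beta^e\Theta_k^{(u_0+1)})$$
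have absolute value at most $2J^{-1/3}$. Take a union bound over the $O(JL^3)$ choices of the bank, $u'$, $u_0$ and $e$.

Now let $u\in[t-L,t)$ be active, and let $u_0$ be the last active iteration before $u$. By (4), it exists and $e=u-u_0-1<L_0$. Only weight decay acts in between, so $\Theta_k^{(u)}=\beta^e\Theta_k^{(u_0+1)}$. Every active $u'<u$ satisfies $u'\le u_0$. Hence, in every bank and for all active $u,u'\in[t-L,t)$,
$$\frac1J\sum_k\cos\Theta_k^{(u)}\cos\Theta_k^{(u')}=\tfrac12\mathbf 1[u=u']+O(J^{-1/3}).\tag{7}$$

### B.4 Reading a bank

For some constant $\kappa>0$, statements (4)–(7) hold together with probability at least $1-J^{-\kappa}$. Assume that they hold, and let $\ell$ and $\mu$ be as in the lemma. By (5), an accurate reading satisfies
$$\bar a_k=\gamma\Big(\mu\sum_uv_u\cos\Theta_k^{(u)}+O(L/J)\Big)$$
for every cell $k$ of bank $\ell$. By (7) and $(\sum_u|v_u|)^2\le L\|v\|^2$,
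$$\frac1J\sum_k\Big(\sum_uv_u\cos\Theta_k^{(u)}\Big)^2=\tfrac12\|v\|^2\big(1+O(LJ^{-1/3})\big).$$
The triangle inequality and (6) now give
$$\|\bar a\|_\ell=\frac{\gamma\|v\|}{\sqrt2}\big(\mu+O(LJ^{-1/3})\big).$$
The same formula holds for bank $0$ with $\mu=1$. The common factor cancels in the ratio, so $|\bar\mu_\ell-\mu|=O(LJ^{-1/3})$. This is at most $J^{-1/4}$ for large $J$. ∎

## C Proof of Theorem 1

Fix the target, $Y$ and the initial point.

**The ideal run.** For each seed, define a run of $\mathcal A$ recursively. Let $\mu_\ell$ be the exact acceptance probability of its $\ell$-th query, and answer that query with $\tau\lfloor\mu_\ell/\tau+o_\ell\rfloor$. For any fixed offsets this is a valid oracle. The resulting hypothesis $h$ therefore has expected error at most $\varepsilon$.

Call the seed *good* if every number $\mu_\ell/\tau+o_\ell$ is at distance more than $J^{-1/4}/\tau$ from the integers. Since $\mu_\ell$ is independent of $o_\ell$, the seed is bad with probability at most $Q(2J^{-1/4}/\tau+1/J)$.

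**Training reproduces the ideal run.** Fix a good seed. Call bank $\ell$ *settled* at time $t$ if every accurate reading of $\theta^{(t)}$ gives $|\bar\mu_\ell-\mu_\ell|\le J^{-1/4}$. Such a reading decodes to the ideal answer. Readings are accurate with probability at least $1-1/J$. So if all banks from rounds before that of query $\ell$ are settled at time $u$, then
$$|w_\ell(\theta^{(u)})-\mu_\ell|\le1/J.\tag{8}$$

Let $T\ge(R+1)L$ and $T_0=T-RL$. Except with probability $RLJ^{-\kappa}$, the conclusion of Lemma 2 holds at every $t\in[T_0+L,T]$. On this event, we claim that the banks of round $i$ are settled throughout $[T_0+iL,T]$.

We argue by induction on $i$. For $t$ in that interval, the window $[t-L,t)$ lies in $[T_0+(i-1)L,T]$. All banks of earlier rounds are settled there, a condition that is empty when $i=1$. Thus (8) holds throughout the window, and Lemma 2 settles the banks of round $i$ at time $t$.

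**The final predictor.** All banks are therefore settled at time $T$. With probability at least $1-(Q+2)/J$, a run on $|x,0\rangle$ selects no cell and reads accurately, in which case it applies $h$. Hence
$$\mathbb E\,\mathrm{err}(\theta^{(T)})\le\varepsilon+\frac{Q+2}J+Q\Big(\frac{2J^{-1/4}}\tau+\frac1J\Big)+RLJ^{-\kappa}.$$
We have $R\le Q$, $L=O(\log J)$ and $J\ge P^{C_0}$. For a large enough constant $C_0$, the hypotheses of Lemma 2 hold and the right side is at most $2\varepsilon$. Finally, $(R+1)L=O(R\log P)$. ∎

## D Proof of Theorem 2

The "if" direction is Theorem 1.

For the converse, training observes $M=B_s+TK(2d+1)$ bits. Each bit is the outcome of a known two-outcome measurement on a fresh example. The angles remain rational and have polynomial length.

A QSQ learner compiles each measurement, including its noise, to accuracy $\varepsilon/(2M)$ by the Solovay–Kitaev theorem. It queries the compiled circuit with tolerance at most $\varepsilon/(2M)$, clips the answer to $[0,1]$, and tosses a coin with that bias. It then applies rule (1) to the simulated bits.

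While the two histories agree, each simulated bit can be coupled to the true one except with probability $\varepsilon/M$. The final parameters therefore agree except with probability $\varepsilon$. The learner outputs the noiseless network at these parameters, compiled to accuracy $\varepsilon$. If training has expected error at most $\varepsilon$, this learner has expected error at most $3\varepsilon$. ∎

## E Proof of Lemma 3

Consider a rotation about the $z$ axis; the other axes are symmetric. Resetting its angle with probability $p/2$ multiplies the components of the rotated Bloch vector by $(1-p/2,\,1-p/2,\,1)$. Depolarization multiplies them by $(1-p,\,1-p,\,1-p)$.

The depolarized rotation is therefore the reset rotation followed by the map with multipliers $(a,a,1-p)$, where $a=(1-p)/(1-p/2)$. This map applies $\mathbb I,\sigma_x,\sigma_y,\sigma_z$ with weights
$$\frac{2-p+2a}4,\qquad\frac p4,\qquad\frac p4,\qquad\frac{2-p-2a}4 .$$
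The weights are nonnegative because $0\le a\le1-p/2$, so the map is a channel.

Let $g$ be the acceptance probability of the circuit in which these channels replace the depolarization. It takes values in $[0,1]$. It is of degree $1$, because each rotation channel is affine in $(\cos\theta_j,\sin\theta_j)$. The noisy acceptance probability is $\mathsf Ng$.

For the second claim, fix $\theta$ and average $g(\vartheta)$ over all coordinates except $\vartheta_j=x$. The result has the form $\alpha_j+B_j\cos(x-x_j)$ with $B_j\ge0$. With $y=\theta_j-x_j$,
$$\delta_j=(1-p/2)B_j\big(|\sin y+\cos y|+|\sin y-\cos y|\big)\le2B_j .$$
The random variables
$$f_j=\frac2{\sqrt p}\,\mathbf 1[j\text{ is reset}]\cos(\vartheta_j-x_j)$$
are orthonormal and have mean zero. They satisfy $\mathbb E[g(\vartheta)f_j]=\sqrt p\,B_j/2$. Bessel's inequality gives $\frac p4\sum_jB_j^2\le\mathrm{Var}\,g(\vartheta)\le\frac14$. Hence $\|\delta\|\le2/\sqrt p$. ∎

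## F Proof of Lemma 4

Assume that $h$ is not constant, since otherwise there is nothing to prove. Let $\nu_j$ and $\nu_j'$ be the laws of $V_j$ and $V_j'$. For $s\in[0,1]$, draw independent coordinates from $s\nu_j+(1-s)\nu_j'$ and reset them to obtain $\vartheta$. Put $F_s=\mathbb E\,h(\vartheta)$. This is a polynomial in $s$. It lies in $(0,1)$, because all coordinates are reset with positive probability.

Define the real function
$$\rho_j(x)=\sum_{0<|n|\le2}\big(\mathbb Ee^{\mathrm inV_j}-\mathbb Ee^{\mathrm inV_j'}\big)e^{-\mathrm inx}.$$
It has mean zero on the circle and satisfies $|\rho_j|\le4\epsilon_j$. Every univariate $f$ of degree $2$ satisfies
$$\int f\,d(\nu_j-\nu'_j)=\frac1{2\pi}\int_0^{2\pi}f(x)\rho_j(x)\,dx.$$
Differentiating the product measure one coordinate at a time therefore gives
$$\frac{dF_s}{ds}=\mathbb E[h(\vartheta)Z],\qquad Z=\frac{1-p/2}{p/2}\sum_j\mathbf 1[j\text{ is reset}]\,\rho_j(\vartheta_j).$$

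The terms of $Z$ are independent, have mean zero, and are bounded by $8\epsilon_j/p$. Put $\sigma=8\|\epsilon\|/p$. Hoeffding's lemma gives $\mathbb Ee^{aZ}\le e^{a^2\sigma^2/2}$ for all real $a$. Apply Jensen's inequality under the probability measure with density $h/F_s$, and use $h\le1$:
$$\exp\Big(\frac a{F_s}\frac{dF_s}{ds}\Big)\le\frac{\mathbb E[he^{aZ}]}{F_s}\le\frac{e^{a^2\sigma^2/2}}{F_s}.$$
Optimizing over $a$ yields
$$\Big|\frac{dF_s}{ds}\Big|\le\sigma F_s\sqrt{2\ln(1/F_s)}\le\sigma .$$
The first of these two bounds also gives $|\frac d{ds}\Psi(F_s)|\le\sigma/\sqrt2\le6\|\epsilon\|/p$. Integrating over $s$ proves both claims. ∎

## G Proof of Theorem 3

### G.1 The potential

Fix the network. By Lemma 3, $\tilde y_\theta(x)=\mathsf Ng_x(\theta)$ with $g_x$ of degree $1$. For each of the $S$ concepts, define
$$h_c(\vartheta)=\Big(\mathbb E_{x\sim\mathcal D}\big[(2c(x)-1)(2g_x(\vartheta)-1)\big]\Big)^2 .$$
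This function is of degree $2$ and takes values in $[0,1]$. The Gram matrix of the functions $2c-1$ has operator norm at most $2$, so $\sum_ch_c\le2$. When the target is $c$, Jensen's inequality gives
$$\mathsf Nh_c(\theta)\ge\big(1-2\,\widetilde{\mathrm{err}}(\theta)\big)^2.\tag{9}$$

Let $\mathcal Z$ be the set of points of $[0,1]^2$ of the form $(\mathbb E\cos\xi,\mathbb E\cos2\xi)$, where $\xi$ is a symmetric real random variable. Taking mixtures shows that $\mathcal Z$ is convex. Taking independent sums shows that it is closed under coordinatewise products.

The set $\mathcal Z$ contains $(1,1)$, $(0,1)$ and $(0,0)$. These come from $\xi=0$, from $\xi$ equal to $0,\pi,-\pi$ with probabilities $\frac12,\frac14,\frac14$, and from $\xi$ uniform on $[-\pi,\pi]$. Hence $\mathcal Z$ contains the triangle $0\le z_1\le z_2\le1$.

For $z\in\mathcal Z$, let $\mathsf M_z$ average a function over the addition of independent copies of the corresponding $\xi$ to all coordinates. On functions of degree $2$, this operator depends only on $z$. It commutes with $\mathsf N$, and $\mathsf M_z\mathsf M_{z'}=\mathsf M_{zz'}$. Define
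$$\Phi_c=\mathsf N\int_{\mathcal Z}\mathsf M_zh_c\,dz .$$
The integral is of degree $2$ and takes values in $[0,1]$, so Lemma 4 applies to $\Phi_c$. We also have $\sum_c\Phi_c\le2$.

If $z'\in\mathcal Z$ has positive entries, the map $z\mapsto zz'$ sends $\mathcal Z$ injectively into itself with Jacobian $z_1'z_2'$. Since the integrand is nonnegative,
$$\mathsf M_{z'}\Phi_c\le\frac{\Phi_c}{z_1'z_2'}.\tag{10}$$

Put
$$V^{(u)}=\beta^{T-u}\theta^{(u)},\qquad G_u=\mathbb E\,\Phi_c(V^{(u)}),\qquad y_u=\Psi(G_u),$$
where the expectation is over the target, the network, the initial point and the training. The network and $V^{(0)}$ are independent of the target. Therefore $G_0\le2/S$, that is,
$$y_0\ge\sqrt{\ln(S/2)}.\tag{11}$$

### G.2 One iteration

Let $b_u=\eta\beta^{T-1-u}$, so that $b_u\le1$ and $\sum_ub_u\le1/\lambda$. Rule (1) gives $V^{(u+1)}=V^{(u)}+X$, where $X_j=-b_ur_u\Delta_j^{(u)}/2$.

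Condition on $\mathcal G_u$. Let $X'$ be defined in the same way as $X$, with every $q_j^\pm$ replaced by $q$. Its coordinates are independent, identically distributed, symmetric and bounded by $b_u/2$. Since $\cos x\ge e^{-0.7x^2}$ for $|x|\le1$, their moment pair $z'$ satisfies
$$z_1'z_2'\ge\cos(b_u/2)\cos b_u\ge e^{-b_u^2}.$$
By (10), the conditional mean of $\Phi_c(V^{(u)}+X')$ is at most $e^{b_u^2}\Phi_c(V^{(u)})$.

Couple the measurement outcomes in $X_j$ and $X_j'$ monotonically. Then $\mathbb E|X_j-X_j'|\le b_u\delta_j/2$, whatever the value of $K$. Lemma 4 thus applies to $V^{(u)}+X$ and $V^{(u)}+X'$ with $\epsilon_j=b_u\delta_j$. By Lemma 3, the two values of $\Psi$ differ by at most
$$\Gamma_u=12\,b_u\,p^{-3/2}.$$

For $\Gamma>0$, define $\psi_\Gamma(x)=\exp(-(\Psi(x)-\Gamma)_+^2)$ on $(0,1]$. Set $\psi_\Gamma(0)=0$, and $\psi_\Gamma(x)=1$ for $x>1$. Where $y=\Psi(x)>\Gamma$, the derivative of $\psi_\Gamma$ is $e^{2\Gamma y-\Gamma^2}(1-\Gamma/y)$, which is nonnegative and decreases with $x$. Elsewhere the derivative is zero. So $\psi_\Gamma$ is nondecreasing and concave.

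The two preceding estimates give
$$\mathbb E\big[\Phi_c(V^{(u+1)})\,\big|\,\mathcal G_u\big]\le\psi_{\Gamma_u}\big(e^{b_u^2}\Phi_c(V^{(u)})\big),$$
which holds trivially if $\Phi_c$ vanishes identically. By Jensen's inequality, $G_{u+1}\le\psi_{\Gamma_u}(e^{b_u^2}G_u)$. It follows that
$$y_u^2\le(y_{u+1}+\Gamma_u)^2+b_u^2 .$$
For nonnegative $x,\Gamma,b$, we have $\sqrt{(x+\Gamma)^2+b^2}\le\sqrt{x^2+b^2}+\Gamma$. Backward induction from $u=T$ therefore yields
$$y_0\le\Big(y_T^2+\sum_ub_u^2\Big)^{1/2}+\sum_u\Gamma_u\le y_T+\frac{13}{\lambda p^{3/2}}.\tag{12}$$

### G.3 The final iterate

By (9) and the hypothesis of the theorem, $\mathbb E\,\mathsf Nh_c(\theta^{(T)})\ge\zeta^2$. Put $\varrho=p\zeta^2/(16\sqrt d)$, and consider the triangle $1-\varrho\le z_1\le z_2\le1$. It lies in $\mathcal Z$ and has area $\varrho^2/2$. For $z$ in this triangle, the first bound of Lemma 4 with $\epsilon_j=\varrho$ gives
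$$\mathsf M_z\mathsf Nh_c\ge\mathsf Nh_c-\frac{8\varrho\sqrt d}p=\mathsf Nh_c-\frac{\zeta^2}2 .$$
Since $V^{(T)}=\theta^{(T)}$, restricting the integral in $\Phi_c$ to the triangle shows that
$$G_T\ge\frac{\varrho^2}2\cdot\frac{\zeta^2}2=\frac{p^2\zeta^6}{1024\,d}.$$
Combining this with (11) and (12),
$$\ln\frac{1024\,d}{p^2\zeta^6}\ \ge\ y_T^2\ \ge\ \Big(\sqrt{\ln(S/2)}-\frac{13}{\lambda p^{3/2}}\Big)_+^2\ \ge\ \ln\frac S2-\frac{26\sqrt{\ln S}}{\lambda p^{3/2}} .$$
Exponentiating proves the theorem. ∎
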